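# From average effects to causal heterogeneity under high-dimensional confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of a group average treatment effect (GATE) at one value of $d$ continuous covariates when there are many other confounders. We assume that the density of the data, relative to its value at that point, is $r$-smooth in these covariates uniformly in the other variables. We show that any estimator of the average treatment effect (ATE) can then be turned into an estimator of the GATE. An error $R\ge N^{-1/2}$ on the populations obtained by reweighting and pooling over the $d$ covariates becomes an error $R^{2r/(2r+d)}$, up to logarithmic factors in the sample size and the error. The exponent is sharp. If the ATE estimator has the efficient linear expansion on these populations with remainder $o(N^{-1/2})$, the undersmoothed GATE estimator has the limit law of the oracle kernel smoother. The condition on the remainder does not involve the bandwidth. The general conversion need not be computationally efficient. For well-conditioned linear outcome models with smoothly varying moments, we give a version that runs in nearly linear time. It allows $N/(\log N)^C$ confounders without sparsity, far more than there are observations in the kernel window.

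**JEL classification:** C14, C21

**Keywords:** group average treatment effects, many confounders, effective sample size, minimax rates, analytic continuation

## 1 Introduction

Applied researchers often want to know how a causal effect varies with a few covariates $Z$, while identification requires adjusting for many further covariates $V$. The resulting parameter is the GATE. Its standard estimator is a nonparametric regression of an estimated score on $Z$ (Abrevaya, Hsu and Lieli, 2015; Lee, Okui and Whang, 2017). Zimmert and Lechner (2019), Semenova and Chernozhukov (2021) and Fan et al. (2022) allow the score to be estimated by machine learning.

At the centre of Zimmert and Lechner's analysis is a coupled convergence condition. Let $N$ be the sample size, $h$ the bandwidth and $d$ the dimension of $Z$. Let $\epsilon_p$ and $\epsilon_m$ be the $L^2$ errors of the propensity score and the outcome regressions. They require
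$$\sqrt N\,h^{-d/2}\,\epsilon_p\epsilon_m\to0,$$
whereas the ATE only needs $\sqrt N\epsilon_p\epsilon_m\to0$. They attribute the extra factor to the fact that the kernel window holds only about $Nh^d$ observations. On this view, the effective sample size $Nh^d$ limits how much confounding one can adjust for.

Other work uses local first stage errors or local training (Oprescu, Syrgkanis and Wu, 2019; Fan et al., 2022; Kennedy, 2023), but still requires accurate nuisance estimates. Higher-order corrections go further. They have been localized one model at a time, mostly for Hölder classes in fixed dimension (Bonvini and Kennedy, 2022; Kennedy et al., 2024; Hou and Li, 2026; Zhang, Liu and Zhang, 2026). For averages there is a much larger set of methods that go beyond the product condition (Robins et al., 2008; Liu et al., 2017; Athey, Imbens and Wager, 2018; Cattaneo, Jansson and Newey, 2018; Zeng et al., 2024; Chang and Kuchibhotla, 2026; Gu et al., 2026). Running one of them inside the kernel window again leaves it with $Nh^d$ observations.

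This paper shows that the loss can be avoided if the conditional law of the data, and not only the GATE, is smooth in $Z$. Zimmert and Lechner obtain the ATE by combining GATEs. We go in the opposite direction and obtain the GATE as a fixed linear combination of weighted ATE estimates. Each of them has an effective sample size within a logarithmic factor of $N$. The ATE estimator is arbitrary, provided it works on the reweighted populations pooled over $Z$.

Theorem 1 transfers both rates and limit laws. An ATE error $R\ge N^{-1/2}$ becomes a GATE error $R^{2r/(2r+d)}$, up to logarithms. In particular, root-$N$ estimation of averages gives Stone's (1980) rate for the GATE up to logarithms, however complex the confounding is. In the condition for oracle inference the bandwidth cancels. For models closed under mixtures we obtain an inequality between the two minimax risks. We are not aware of an earlier reduction of this kind.

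Theorems 2 and 3 apply the reduction. Inference at the usual kernel rate is possible with $N/(\log N)^C$ dense linear confounders in a well-conditioned design, or with as many strata of comparable size. Lower bounds show that the exponent is sharp and that the number of strata is optimal up to logarithms. They also show that the limit $Nh^d$ returns if only the GATE is smooth.

The construction draws on classical ideas. We discard interactions between fine scales as in Smolyak's (1963) hyperbolic cross, and a related truncation appears in Robins et al. (2008). The exponent arises as in complex interpolation (Calderón, 1964) and in the stable extrapolation of analytic functions (Demanet and Townsend, 2019). Our contribution is to perform this truncation at all orders using only the output of an unspecified estimator.

Section 2 describes the setting and Section 3 gives the main results. Section 4 treats two examples with lower bounds, and Section 5 concludes. All proofs are in the Appendix.

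## 2 Methodology

### 2.1 Notation

We observe $N$ independent copies of $(Z,O)$, where $O=(Y,D,V)$. Here $Y$ is the outcome, $D$ is a binary treatment and $X=(Z,V)$ collects the covariates. The potential outcomes are $Y^0$ and $Y^1$. The vector $Z\in\mathbb R^d$ has density $f$, and $P_z$ is the law of $O$ given $Z=z$. The point of interest is $z=0$. We write $\mathbb E_0$ for expectation under $P_0$ and $\mathbb E_N$ for the sample mean.

The distribution, including the dimension of $V$, may change with $N$. The dimension $d$, the smoothness $r>0$, a kernel $K$ and constants $0<c_0\le2^{-d-1}$, $C_0\ge1$, $L>0$ are fixed. Generic positive constants $c,C$ depend only on these, and all statements hold for $N$ above a threshold that depends only on these. For a random variable, $\|\cdot\|_{L^2}$ is the root mean square. For a function of $z$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are Lebesgue norms. We put
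$$M=\lceil\log N\rceil,\quad \bar r=\min(r,1),\quad \kappa=\frac{2+8r/d}{\bar r},\quad H=M^{-\kappa},\quad n_0=\lceil NH^d/M\rceil .$$
Thus $n_0$ equals $N$ up to a power of $\log N$.

### 2.2 Weighted average effects

For a law $Q$ of $O$, let $p_Q(V)=\mathbb E_Q[D|V]$ and $m_{a,Q}(V)=\mathbb E_Q[Y|D=a,V]$. The ATE functional and its efficient influence function (Hahn, 1998) are
$$\theta(Q)=\mathbb E_Q[m_{1,Q}-m_{0,Q}],\qquad
\varphi_Q=\frac{D(Y-m_{1,Q})}{p_Q}-\frac{(1-D)(Y-m_{0,Q})}{1-p_Q}+m_{1,Q}-m_{0,Q}-\theta(Q).$$

Let $\mathcal W$ be the set of bounded probability densities $w$ on $[-H,H]^d$ with $\int w^2\le H^{-d}$. Such weights retain an effective sample size of order $NH^d$. Each $w\in\mathcal W$ defines a *pooled population*
$$Q_w=\frac{\int w(z)f(z)P_z\,dz}{\int w(z)f(z)\,dz}.$$
The number $\theta(Q_w)$ adjusts for $V$ only. It is an auxiliary quantity and needs no causal interpretation.

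### 2.3 Parameter identification

**Assumption 1 (Identification).** $Y=Y^D$, $(Y^0,Y^1)\perp D\mid X$, and $c_0\le p_{P_z}\le1-c_0$ for $z\in[-1,1]^d$.

The GATE $\mathbb E[Y^1-Y^0|Z=z]$ is then identified as $\theta(P_z)$. Our target is $\tau=\theta(P_0)$.

## 3 Main results

### 3.1 GATE estimation from an arbitrary ATE estimator

#### 3.1.1 Proposed estimator

Let $T$ be any ATE estimator, that is, a measurable real function of a sample of $O$'s. We set it to zero on samples with fewer than $n_0$ observations. For $w\in\mathcal W$ put $q=H^dw/3$ and define the weighted version
$$\hat\theta(w)=\sum_{I\subseteq\{1,\dots,N\}}T\big((O_i)_{i\in I}\big)\prod_{i\in I}q(Z_i)\prod_{i\notin I}\big(1-q(Z_i)\big).\tag{3.1}$$
If $q\le1$, this is the mean of $T$ over random subsamples. We also use it when $q$ exceeds one, an auxiliary device in the spirit of Good and Toulmin (1956).

The motivation for the next step is as follows. A kernel with bandwidth $h$ is a sum of increments at dyadic scales. The interaction of two scales $b$ and $b'$ contributes about $(bb')^r$ to the target and inflates the noise by $(bb')^{-d/2}$. Ordinary localization retains the pair $b=b'=h$ and pays $h^{-d}$. But all pairs with $bb'<h$ can be dropped at a cost of about $h^r$, and the others pay at most $h^{-d/2}$. We mark the scales by powers of a variable $u$, so that truncating a power series in $u$ does this at every order.

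Let $K_b=b^{-d}K(\cdot/b)$ and let $w_0$ be the uniform density on $[-H,H]^d$. Let $\mathcal T=\{0,\frac12,1,\dots,M^2\}$ and write $\mathrm i$ for the imaginary unit. For $\nu=1,\dots,4$ fix numbers $c_\nu(x)$ such that
$$\sum_{x\in\mathcal T}c_\nu(x)P(x)=P(\mathrm i^\nu)\ \text{ for all polynomials $P$ of degree at most }M,\qquad\sum_{x\in\mathcal T}|c_\nu(x)|\le30.\tag{3.2}$$
They exist by Lemma 1 and can be found by linear programming.

> **Procedure 1. GATE estimation with bandwidth $h\in[N^{-1/d},H]$**
>
> 1. Let $J=\lfloor\log_2(H/h)\rfloor$ and $h_j=2^{J-j}h$. Put $\delta_0=K_{h_0}-w_0$ and $\delta_j=K_{h_j}-K_{h_{j-1}}$ for $1\le j\le J$. With $k=\lceil(8/d)\log_2M\rceil$, define
> $$v_u=\sum_{j=0}^Ju^{k+j}\delta_j,\qquad v_{u,\nu}=\big(\operatorname{Re}(\mathrm i^{-\nu}v_u)\big)_+,\qquad w_{u,t}=w_0+\sum_{\nu=1}^4t_\nu\Big(v_{u,\nu}-w_0\int v_{u,\nu}\Big).$$
> 2. At the points $u_s=2^{-d/2}e^{2\pi\mathrm is/(4M)}$, $s=1,\dots,4M$, compute
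> $$\hat A(u_s)=\sum_{t\in\mathcal T^4}\hat\theta(w_{u_s,t})\prod_{\nu=1}^4c_\nu(t_\nu).$$
> 3. With $\ell=\lceil\log_2(1/h)\rceil$, return
> $$\hat\tau=\operatorname{Re}\ \frac1{4M}\sum_{s=1}^{4M}\hat A(u_s)\sum_{n=0}^{\ell}u_s^{-n}.$$

The proof shows that all weights in step 2 belong to $\mathcal W$. Hence $\hat\tau$ combines $O(\log^9N)$ weighted ATE estimates with coefficients that do not depend on the data.

#### 3.1.2 Asymptotic results

**Definition 1 (Rates).** Let $T_n$ denote $T$ applied to $n$ independent draws from $Q_w$. Define
$$R=\sup_{w\in\mathcal W}\max_{n_0\le n\le N}\|T_n-\theta(Q_w)\|_{L^2},\qquad
R_{\rm lin}=\sup_{w\in\mathcal W}\max_{n_0\le n\le N}\Big\|T_n-\theta(Q_w)-\frac1n\sum_{i=1}^n\varphi_{Q_w}(O_i)\Big\|_{L^2}.$$

**Assumption 2 (Kernel).** $K$ is bounded and supported on $[-1,1]^d$, with $\int K=1$ and $\int z^\alpha K=0$ for $1\le|\alpha|<r$.

**Assumption 3 (Smooth conditional law).** We have $c_0\le f(0)\le C_0$ and $\mathbb E_0[|Y|^3\mid D,V]\le C_0$. For $z\in[-1,1]^d$ we have $P_z\ll P_0$, and $g(z,o)=f(z)\frac{dP_z}{dP_0}(o)$ satisfies, for all $o$,
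$$\Big|g(z,o)-f(0)-\sum_{1\le|\alpha|<r}g_\alpha(o)z^\alpha\Big|\le L|z|_\infty^r,\qquad|g_\alpha(o)|\le L.$$

By Bayes' rule $g(z,o)=f(0)f(z|o)/f(0|o)$. The expansion therefore holds if the conditional density of $Z$ given $O$ is uniformly $r$-smooth and bounded away from zero at the origin. This is stronger than smoothness of the GATE. It excludes, for example, that $V$ determines $Z$, and it excludes Gaussian location shifts in $z$. It requires no smoothness or sparsity in $V$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\hat\tau$ be given by Procedure 1 and (3.1).*

*(i) We have*
$$\|\hat\tau-\tau\|_{L^2}\le C\big\{h^r+h^{-d/2}(R+N^{-1})\big\}.$$
*If $\max(R,N^{-1/2})\le\bar R\le H^{r+d/2}$, the choice $h=\bar R^{2/(2r+d)}$ gives $\|\hat\tau-\tau\|_{L^2}\le C\bar R^{2r/(2r+d)}$.*

*(ii) We have*
$$\sqrt{Nh^d}\,\Big\|\hat\tau-\tau-\frac{\mathbb E_N[K_h(Z)\varphi_{P_0}(O)]}{f(0)}\Big\|_{L^2}\le C\Big\{\sqrt{Nh^{d+2r}}+\sqrt N R_{\rm lin}+\frac1{\log N}\Big\}.$$
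*Suppose in addition that $Nh^d\to\infty$, $Nh^{d+2r}\to0$, $\sqrt NR_{\rm lin}\to0$ and $\mathbb E_0\varphi_{P_0}^2$ is bounded away from zero. Then*
$$\sqrt{Nh^d}\,(\hat\tau-\tau)/\sigma_{\rm GATE}\to_dN(0,1),\qquad\sigma^2_{\rm GATE}=\frac{\int K^2\cdot\mathbb E_0\varphi_{P_0}^2}{f(0)}.$$

The variance is that of the kernel smoother of the true scores, as in Zimmert and Lechner's Theorem 1. The only rate condition on the ATE estimator is $\sqrt NR_{\rm lin}\to0$, and it is the same for all bandwidths.

As an example, let $T$ be the cross-fitted augmented inverse probability weighting (AIPW) estimator with clipped propensity scores. Let $\epsilon_p^4$ and $\epsilon_m^4$ bound the fourth moments of its first stage $L^2$ errors over the populations and sample sizes in Definition 1. The usual calculation (Chernozhukov et al., 2018) gives $R_{\rm lin}=O(\epsilon_p\epsilon_m+n_0^{-1/2}(\epsilon_p+\epsilon_m))$. Polynomial rates with positive exponents that sum to more than $1/2$ therefore suffice. The coupled condition asks for a sum above $(r+d)/(2r+d)$.

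The requirement that $T$ works on pooled populations is a real restriction. A mixture of sparse logit models, for instance, need not be a sparse logit model. The requirement is automatic in models closed under mixtures.

**Corollary 1.** *Let $\mathcal Q$ be a set of laws of $O$ that is closed under mixtures and whose members satisfy the overlap and moment bounds of Assumptions 1 and 3. Let $\mathcal R_{\rm ATE}(n)$ be the minimax root mean squared error for $\theta$ over $\mathcal Q$. Let $\mathcal R_{\rm GATE}(N)$ be that for $\tau$ over all laws that satisfy Assumption 3 and have $P_z\in\mathcal Q$ on $[-1,1]^d$. Then*
$$\mathcal R_{\rm ATE}(N)\le\mathcal R_{\rm GATE}(N)\le C(\log N)^{\kappa d/2}\max\{\mathcal R_{\rm ATE}(n_0),N^{-1/2}\}^{2r/(2r+d)}.$$

The constants do not depend on $\mathcal Q$, which may grow with $N$.

### 3.2 GATE estimation with dense linear confounding

#### 3.2.1 Proposed estimator

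The sum in (3.1) has exponentially many terms. However, Procedure 1 accepts any accurate weighted estimator. We now give a fast one for linear outcome models with $V\in\mathbb R^\lambda$. For $x=(\beta_0,\beta_1,\vartheta)\in\mathbb R^{2\lambda+1}$ define the moment function
$$S(O;x)=\big((1-D)V(Y-V^\top\beta_0),\ \ DV(Y-V^\top\beta_1),\ \ V^\top(\beta_1-\beta_0)-\vartheta\big).$$

> **Procedure 2. GATE estimation with many linear confounders**
>
> 1. Form $B=M^3$ disjoint folds of size $\lfloor N/B\rfloor$, with sample means $\mathbb E_{(1)},\dots,\mathbb E_{(B)}$.
> 2. Given $w$, start at $x^{(0)}=0$ and set $x^{(j)}=x^{(j-1)}+M^{-1}\mathbb E_{(j)}[w(Z)S(O;x^{(j-1)})]$ for $j=1,\dots,B$.
> 3. Let $\hat\theta(w)$ be the last coordinate of $x^{(B)}$, averaged over the $B$ cyclic orders of the folds.
> 4. Use this $\hat\theta$ in Procedure 1.

The total number of arithmetic operations is $N\lambda$ times a power of $\log N$.

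#### 3.2.2 Asymptotic results

Here Assumption 3 can be replaced by conditions on moments, which also admit Gaussian designs.

**Assumption 4 (Linear outcomes with smooth moments).** The following hold for $z\in[-1,1]^d$ and $a\in\{0,1\}$.

1. $\mathbb E[Y|D=a,Z=z,V]=V^\top\beta_a(z)$.
2. $f(0)\ge c_0$, $f(z)\le C_0$ and $\Sigma_a:=\mathbb E_0[1\{D=a\}VV^\top]\succeq c_0I$.
3. $\mathbb E[Y^6|Z=z]\le C_0$, and $\mathbb E[(y^\top V)^6|Z=z]\le C_0$ for all unit vectors $y$.
4. Let $U$ be any of $1$, $V$, $1\{D=a\}VY$ and $1\{D=a\}VV^\top$. Then $f(z)\mathbb E[U|Z=z]$ is within $L|z|_\infty^r$ of a polynomial of degree less than $r$ whose coefficients have norm at most $L$. Vectors carry the Euclidean norm and matrices the operator norm.

With $\beta_a=\beta_a(0)$, put
$$\varphi^{\rm lin}=V^\top(\beta_1-\beta_0)-\tau+(2D-1)\,\mathbb E_0[V]^\top\Sigma_D^{-1}V\,(Y-V^\top\beta_D),\qquad\sigma_N^2=\frac{h^d\operatorname{Var}(K_h(Z)\varphi^{\rm lin})}{f(0)^2}.$$

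**Theorem 2.** *Let Assumptions 1, 2 and 4 hold with $\lambda=o\big(N/(\log N)^{6+2\kappa d}\big)$. For $h=N^{-1/(2r+d)}$, Procedure 2 satisfies $\|\hat\tau-\tau\|_{L^2}=O(N^{-r/(2r+d)})$. If instead $Nh^d\to\infty$, $Nh^{d+2r}\to0$ and $\sigma_N$ is bounded away from zero, then $\sigma_N=O(1)$ and*
$$\sqrt{Nh^d}\,(\hat\tau-\tau)/\sigma_N\to_dN(0,1).$$

All coefficients may be nonzero and may vary with $z$. The propensity score is not modelled. Least squares within the kernel window is not even defined when $\lambda\gg Nh^d$.

## 4 Illustrative examples

### 4.1 Upper and lower bounds

We consider two models under Assumptions 1 and 3, with $\lambda\ge2$.

- In the *strata model*, $V\in\{1,\dots,\lambda\}$ and $P_0(V=v)\ge c_0/\lambda$ for all $v$. Each stratum has its own propensity score and outcome functions of $z$.
- In the *selection model*, $Y$ is binary, $V\in\{-1,1\}^\lambda$ with $\log\lambda\le N$, and $(Y,D,Z)\perp V\mid V_j$ for an unknown $j$.

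Risk means root mean squared error.

**Theorem 3.** *(i) In the strata model, the stratified difference in means satisfies $\sqrt NR_{\rm lin}\to0$ if $\lambda=o\big(N/(\log N)^{2+2\kappa d}\big)$. Hence Theorem 1(ii) applies. Conversely, for every $\lambda$ the minimax risk for $\tau$ is at least*
$$c\min(1,\sqrt\lambda/N)^{2r/(2r+d)}.$$

*(ii) Suppose that, in the strata model, the smoothness in Assumption 3 is replaced by the conditions that $Z$ is uniform on $[-1,1]^d$ and that the GATE lies in a Hölder ball of order $r$ and radius $L$. Then the minimax risk is at least*
$$c\min(1,\sqrt\lambda/N)^{r/(r+d)}.$$

*(iii) In the selection model, there is an ATE estimator with $R\le C(n_0^{-1/2}+n_0^{-1}\log\lambda)$. Up to a power of $\log N$, the minimax risk for $\tau$ equals*
$$\big(N^{-1/2}+N^{-1}\log\lambda\big)^{2r/(2r+d)}.$$

Taking $\log\lambda\asymp N^{1-\delta}$ in (iii) shows that the exponent in Theorem 1(i) cannot be raised at any ATE rate $N^{-\delta}$ with $0<\delta\le1/2$.

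### 4.2 Comparison with other estimators

In the strata model, even first stage errors of order $\sqrt{\lambda/N}$ meet the coupled condition only if $\lambda=o(\sqrt{Nh^d})$. Stratifying inside the kernel window leaves most strata empty once $\lambda\gg Nh^d$. If only the GATE is smooth, part (ii) shows that no method attains the rate $N^{-r/(2r+d)}$ for $\lambda\gg N^{2r/(2r+d)}$. This is the effective sample size at the optimal bandwidth.

Under Assumption 3, part (i) moves the threshold to $N$, up to logarithms. Take $r=1$, $d=3$ and $\lambda=N^{0.9}$ equally likely strata. With probability tending to one, no two observations in the kernel window then share a stratum. Yet $\hat\tau$, which also uses data outside the window, has the same limit law as if all nuisance functions were known.

## 5 Conclusion

When the conditional law is smooth in the heterogeneity variables, the size of the kernel window determines the variance of a GATE estimator but need not limit the adjustment for confounding. Guarantees for the ATE on pooled populations carry over to the GATE with a sharp exponent. The core of the argument, Proposition 1 below, applies to any functional that is holomorphic in the sense stated there.

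The results have limits. They concern one point $z$ and a known $r$. The constants and powers of $\log N$ are large, and we make no claim about moderate samples. It remains open whether the reduction can be made computationally efficient for every ATE estimator. Uniform bands and data-driven tuning are also left for further work.

## Appendix A. Proof of Theorems

### A.1 The general reduction

**Lemma 1.** *Coefficients satisfying (3.2) exist.*

*Proof.* Let $P$ be a real polynomial of degree at most $M$, and let $\|P\|$ be its supremum norm on $[0,M^2]$. Markov's inequality for polynomials gives $\|P'\|\le2\|P\|$. Every point of the interval is within $1/4$ of $\mathcal T$, so $\|P\|\le2\max_{\mathcal T}|P|$. Taylor's formula at zero gives $|P(\zeta)|\le\sum_n2^n\|P\|/n!=e^2\|P\|$ for $|\zeta|\le1$.

The functionals $\operatorname{Re}P(\mathrm i^\nu)$ and $\operatorname{Im}P(\mathrm i^\nu)$ thus have norm at most $2e^2<15$ with respect to $\max_{\mathcal T}|P|$. By the Hahn–Banach theorem each is represented by coefficients on $\mathcal T$ with absolute sum at most 15. Take these as the real and imaginary parts of $c_\nu$. The identity extends to complex polynomials by linearity. ∎

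Let $\mathbb B$ and $\mathbb F$ be complex Banach spaces, where $\mathbb F$ consists of functions of $O$. In the following conditions, $w$ ranges over bounded measurable complex functions supported on $[-1,1]^d$.

**(S)** There are a linear map $w\mapsto g_w\in\mathbb B$ and elements $g_\alpha$ of norm at most $C$ such that
$$\Big\|g_w-\sum_{|\alpha|<r}g_\alpha\int w(z)z^\alpha dz\Big\|\le C\int|w(z)||z|_\infty^rdz.$$
We write $g_*$ for the coefficient with $\alpha=0$.

**(H)** The maps $\Theta:\mathcal U\to\mathbb C$ and $\Phi:\mathcal U\to\mathbb F$ are holomorphic and bounded by $C$ on $\mathcal U=\{g:\|g-g_*\|<c\}$, and they are real at $g_*$. Moreover $\|w(Z)\phi(O)\|_{L^2}\le C\|w\|_2\|\phi\|_{\mathbb F}$ for all $\phi\in\mathbb F$.

**(E)** For all $w\in\mathcal W$ we have $\|\hat\theta(w)-F(w)\|_{L^2}\le R_*$, where
$$F(w)=\Theta(g_w)+(\mathbb E_N-\mathbb E)[w(Z)\Phi(g_w)(O)].$$

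**Proposition 1.** *Under Assumption 2, (S), (H) and (E), Procedure 1 satisfies*
$$\big\|\hat\tau-\Theta(g_*)-(\mathbb E_N-\mathbb E)[K_h\Phi(g_*)]\big\|_{L^2}\le C\Big\{h^r+h^{-d/2}(R_*+N^{-1})+\frac1{M\sqrt{Nh^d}}\Big\}.$$
*The last term can be omitted if $\Phi=0$.*

*Proof.* Put $\rho=2^{-d/2}$. The definitions give $M^{8/d}\le2^k\le2M^{8/d}$, $H^{\bar r}=M^{-2-8r/d}$ and $\kappa\ge2+8/d$. Together with $h\ge N^{-1/d}$, these imply
$$\rho^k\le M^{-4},\qquad2^{kr}H^{\bar r}\le CM^{-2},\qquad k+J\le\ell<2M.\tag{A.1}$$
By (S) and Assumption 2, for $w$ supported on $[-H,H]^d$ and $b\le H$,
$$\Big\|g_w-g_*\int w\Big\|\le CH^{\bar r}\|w\|_1,\qquad\|g_{K_b}-g_*\|\le Cb^r.\tag{A.2}$$
Since $2^{-j-1}H<h_j\le2^{-j}H$, each $\delta_j$ is supported on $[-H,H]^d$ and satisfies
$$\int\delta_j=0,\quad\|\delta_j\|_1\le C,\quad\|\delta_j\|_2\le CH^{-d/2}\rho^{-j},\quad\|g_{\delta_j}\|\le CH^{\bar r}2^{-jr}.\tag{A.3}$$

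The bilinear map $(w,\phi)\mapsto(\mathbb E_N-\mathbb E)[w\phi]\in L^2$ has norm at most $CN^{-1/2}$ by (H). So if $w$ is a polynomial in complex parameters, then $F(w)$ is an $L^2$-valued holomorphic function of them wherever $g_w\in\mathcal U$. There,
$$\|F(w)\|_{L^2}\le C(1+N^{-1/2}\|w\|_2).\tag{A.4}$$

*Step 1: The weights are admissible.* Fix $|u|=\rho$. By (A.1) and (A.3),
$$\|v_u\|_1\le CM^{-4},\qquad\|v_u\|_2\le CM^{-3}H^{-d/2}.$$
The same bounds hold for each $v_{u,\nu}$. Recall that $\|w_0\|_2=(2H)^{-d/2}$. For all complex $t$ with $\max_\nu|t_\nu|\le4M^2$ we therefore have
$$\int w_{u,t}=1,\qquad\|w_{u,t}\|_1\le2,\qquad\|w_{u,t}\|_2\le H^{-d/2}.\tag{A.5}$$
If $t\in\mathcal T^4$, the coefficient of $w_0$ in $w_{u,t}$ is at least $1-CM^{-2}$ and the other terms are nonnegative. Hence $w_{u,t}\in\mathcal W$.

*Step 2: From positive to complex weights.* Put $w_u=w_0+v_u$ and $A(u)=F(w_u)$. We have $\sum_\nu\mathrm i^\nu v_{u,\nu}=v_u$ and $\int v_u=0$. Therefore $w_{u,t^*}=w_u$ at $t^*=(\mathrm i,\mathrm i^2,\mathrm i^3,\mathrm i^4)$.

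By (A.2), (A.4) and (A.5), the map $t\mapsto F(w_{u,t})$ is holomorphic and bounded by $C$ on the polydisc of radius $4M^2$. Cauchy's estimate along complex lines bounds its homogeneous part of degree $n$ by $C4^{-n}$ on the polydisc of radius $M^2$. There it is within $C4^{-M}\le C/N$ of its Taylor polynomial of total degree $M$. The product rule in step 2 of Procedure 1 reproduces the value of this polynomial at $t^*$, and its coefficients have absolute sum at most $30^4$. With (E) we obtain
$$\|\hat A(u_s)-A(u_s)\|_{L^2}\le C(R_*+N^{-1}).\tag{A.6}$$

*Step 3: Extracting Taylor coefficients.* For $|u|\le2^r$, (A.1)–(A.3) give
$$\|g_{w_u}-g_*\|\le CH^{\bar r}\{1+2^{kr}(J+1)\}\le C/M.\tag{A.7}$$
Hence $A(u)=\sum_nA_nu^n$ is holomorphic on a neighbourhood of this disc. For $|u|\le1$ we have
$$\|w_u\|_2\le\|w_0\|_2+\sum_j\|\delta_j\|_2\le Ch^{-d/2}\le C\sqrt N,$$
so (A.4) and Cauchy's estimate give $\|A_n\|_{L^2}\le C$. For $n\le\ell<4M$,
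$$\frac1{4M}\sum_{s=1}^{4M}A(u_s)u_s^{-n}=A_n+\sum_{j\ge1}A_{n+4Mj}\,\rho^{4Mj}.$$
Summed over $n\le\ell$, the last terms have norm at most $CM4^{-M}\le C/N$. Also $\sum_{n\le\ell}\rho^{-n}\le Ch^{-d/2}$. By (A.6),
$$\Big\|\hat\tau-\operatorname{Re}\sum_{n\le\ell}A_n\Big\|_{L^2}\le Ch^{-d/2}(R_*+N^{-1}).\tag{A.8}$$

*Step 4: The deterministic part of $\sum_{n\le\ell}A_n$.* By (A.7), the $n$th Taylor coefficient of $\Theta(g_{w_u})$ is at most $C2^{-rn}$ in modulus. The coefficients up to degree $\ell$ therefore sum to the value at $u=1$, with error at most $C2^{-r\ell}\le Ch^r$. At $u=1$ the increments telescope, so $w_u=K_h$. The Schwarz lemma and (A.2) give $|\Theta(g_{K_h})-\Theta(g_*)|\le Ch^r$.

*Step 5: The random part.* By the Schwarz lemma and (A.7), $\|\Phi(g_{w_u})-\Phi(g_*)\|_{\mathbb F}\le C/M$ for $|u|\le2^r$. The $n$th coefficient of this difference has norm at most $CM^{-1}2^{-rn}$. Let $\Phi_{[n]}$ be the sum of the Taylor coefficients of $\Phi(g_{w_u})$ up to degree $n$. Then $\|\Phi_{[n]}-\Phi(g_*)\|_{\mathbb F}\le C/M$ for all $n\ge0$.

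The random part of $\sum_{n\le\ell}A_n$ is
$$(\mathbb E_N-\mathbb E)\Big[w_0\Phi_{[\ell]}+\sum_{j=0}^J\delta_j\Phi_{[\ell-k-j]}\Big],$$
where all indices are nonnegative by (A.1). Replacing every $\Phi_{[\cdot]}$ by $\Phi(g_*)$ gives $(\mathbb E_N-\mathbb E)[K_h\Phi(g_*)]$. The error has norm at most
$$\frac C{M\sqrt N}\Big(\|w_0\|_2+\sum_j\|\delta_j\|_2\Big)\le\frac C{M\sqrt{Nh^d}}.$$
Combining this with (A.8) and Step 4 and taking real parts proves the claim. ∎

### A.2 Proof of Theorem 1 and Corollary 1

*Verifying (S) and (H).* Take $\mathbb B=L^\infty(P_0)$, $\mathbb F=L^2(P_0)$ and $g_w(o)=\int w(z)g(z,o)\,dz$. Then $\mathbb E[w(Z)\phi(O)]=\mathbb E_0[g_w\phi]$. Assumption 3 gives (S) with $g_*=f(0)$. It also gives $g(z,o)\le C$, which yields the norm inequality in (H).

For complex $g$ with $\|g-f(0)\|_\infty<f(0)/2$, define
$$e_g=\mathbb E_0[g|V],\qquad e_{a,g}=\mathbb E_0[g1\{D=a\}|V],\qquad m_{a,g}=\frac{\mathbb E_0[g1\{D=a\}Y|V]}{e_{a,g}},$$
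$$\Theta(g)=\frac{\mathbb E_0[e_g(m_{1,g}-m_{0,g})]}{\mathbb E_0g},\qquad
\Phi(g)=\frac{m_{1,g}-m_{0,g}-\Theta(g)+(2D-1)(e_g/e_{D,g})(Y-m_{D,g})}{\mathbb E_0g}.$$
The conditional expectations are bounded linear maps into $L^\infty$. All denominators have real part at least $c_0f(0)/2$. Multiplication and inversion are holomorphic in $L^\infty$, and $Y\in L^2(P_0)$. Thus (H) holds.

For $w\in\mathcal W$ we have $dQ_w=g_w\,dP_0/\mathbb E_0g_w$. Hence $\Theta(g_w)=\theta(Q_w)$ and $\Phi(g_w)=\varphi_{Q_w}/\mathbb Ew(Z)$, and $\mathbb E[w\Phi(g_w)]=0$. Likewise $\Theta(g_*)=\tau$ and $\Phi(g_*)=\varphi_{P_0}/f(0)$.

*A contraction inequality.* On $[-H,H]^d$ we have $f(0)/2\le g(z,o)\le3f(0)/2$. For $q=H^dw/3$ with $w\in\mathcal W$, this gives
$$g_{q^2}\le f(0)H^d/6\le g_q\le f(0)H^d/2.$$
Consequently $\mathbb E[q^2\phi^2]\le\mathbb E[q\phi^2]$ for all real $\phi(O)$. Also $\bar q=\mathbb Eq(Z)$ satisfies $2n_0/N\le\bar q\le1$.

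Add a symbol $\varnothing$ for a deleted observation, and let $\bar Q=\bar qQ_w+(1-\bar q)\delta_\varnothing$. For a real statistic $U$ of the retained observations, let $U^q$ be the sum (3.1) with $U$ in place of $T$. We claim that
$$\mathbb E(U^q)^2\le\mathbb E_{\bar Q^{\otimes N}}U^2.\tag{A.9}$$
For a single observation, $U^q=U(\varnothing)+q\Delta$ with $\Delta=U(O)-U(\varnothing)$. So
$$\mathbb E(U^q)^2\le U(\varnothing)^2+2U(\varnothing)\mathbb E[q\Delta]+\mathbb E[q\Delta^2]=\mathbb E_{\bar Q}U^2.$$
In general, $U^q$ results from applying this operation to each coordinate in turn. Using the inequality in one coordinate at a time, with the others held fixed, proves (A.9).

*Verifying (E).* Under $\bar Q^{\otimes N}$ the number $n$ of retained observations is binomial with mean $N\bar q$. Given the retained set $I$, these observations are independent draws from $Q_w$. Chernoff's bound gives $\Pr(n<n_0)\le e^{-N\bar q/8}$, which is smaller than any power of $1/N$. The map $U\mapsto U^q$ is linear, fixes constants and sends $\sum_{i\in I}\phi(O_i)$ to $\sum_{i\le N}q(Z_i)\phi(O_i)$.

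For part (i), apply (A.9) to $U=T-\theta(Q_w)$. This gives (E) with $\Phi$ replaced by zero and $R_*=R+N^{-1}$. Proposition 1 yields the first bound. The stated choice of $h$ lies in $[N^{-1/d},H]$ and gives the second.

For part (ii), take $U=T-\theta(Q_w)-(N\bar q)^{-1}\sum_{i\in I}\varphi_{Q_w}(O_i)$. Since $q/\bar q=w/\mathbb Ew$, we have $U^q=\hat\theta(w)-F(w)$. On $\{n\ge n_0\}$, $U$ is the remainder from Definition 1 plus $\{n^{-1}-(N\bar q)^{-1}\}\sum_I\varphi_{Q_w}$. The second moment of the latter term on this event is at most
$$C\,\frac{\mathbb E(n-N\bar q)^2}{n_0(N\bar q)^2}\le\frac C{n_0^2}.$$
On $\{n<n_0\}$ the conditional second moment of $U$ is bounded. Thus (E) holds with $R_*=R_{\rm lin}+C/n_0$. We have $\sqrt N/n_0\le1/M$. By (A.2) and $\mathbb E_0\varphi_{P_0}=0$, we also have $|\mathbb E[K_h\varphi_{P_0}]|\le Ch^r$. Proposition 1 now gives the inequality in (ii).

*Asymptotic normality.* Assumption 3 gives
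$$h^d\,\mathbb E[K_h^2\varphi_{P_0}^2]=f(0)\int K^2\cdot\mathbb E_0\varphi_{P_0}^2+O(h^{\bar r}),\qquad\mathbb E|K_h\varphi_{P_0}|^3\le Ch^{-2d}.$$
The Lyapunov ratio is therefore $O((Nh^d)^{-1/2})$, and the central limit theorem applies. ∎

*Proof of Corollary 1.* For the lower bound, take $Z$ uniform on $[-1,1]^d$ and independent of $O\sim Q\in\mathcal Q$. Then $\tau=\theta(Q)$. Averaging a GATE estimator over the $Z_i$ gives an ATE estimator with no larger risk.

For the upper bound, put $\bar R=\max\{2\mathcal R_{\rm ATE}(n_0),N^{-1/2}\}\le C$. Choose an estimator with maximal risk at most $\bar R$ that uses only its first $n_0$ observations. Since $Q_w\in\mathcal Q$, we have $R\le\bar R$. Theorem 1(i) with $h=\min(H,\bar R^{2/(2r+d)})$ gives a risk of at most $CH^{-d/2}\bar R^{2r/(2r+d)}$. ∎

### A.3 Proof of Theorem 2

*Verifying (S) and (H).* Write $S(O;x)=b(O)-G(O)x$, and let $\iota$ be the last coordinate vector. By Assumption 4.3 and the Cauchy–Schwarz inequality, for $z\in[-1,1]^d$ and complex vectors $x,y$,
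$$\mathbb E[|y^\top b|^2\mid Z=z]\le C|y|^2,\qquad\mathbb E[|y^\top Gx|^2\mid Z=z]\le C|y|^2|x|^2.\tag{A.10}$$
Let $g_w=(\mathbb E[wb],\mathbb E[wG])$, with Euclidean and operator norms. Assumption 4.4 gives (S) with $g_*=f(0)(\mathbb E_0b,\mathbb E_0G)$.

For a small constant $\epsilon>0$, use the inner product with norm $|x|_*^2=|\beta_0|^2+|\beta_1|^2+\epsilon^2\vartheta^2$. For real $x=(\beta_0,\beta_1,\vartheta)$,
$$\langle x,\mathbb E_0[G]x\rangle_*=\sum_a\beta_a^\top\Sigma_a\beta_a+\epsilon^2\vartheta^2-\epsilon^2\vartheta\,\mathbb E_0[V]^\top(\beta_1-\beta_0)\ge(c_0-C\epsilon)|x|_*^2\ge c|x|_*^2.\tag{A.11}$$
In particular, $\mathbb E_0G$ has a bounded inverse. For $g=(\bar b,\bar G)$ in a small ball around $g_*$, set
$$x(g)=\bar G^{-1}\bar b,\qquad\Theta(g)=\iota^\top x(g),\qquad\Phi(g)=\iota^\top\bar G^{-1}S(O;x(g)).$$
Give $\mathbb F$ the norm $\sup_{z\in[-1,1]^d}\mathbb E[|\phi|^2\mid Z=z]^{1/2}$. Then (H) follows from (A.10). Solving the block triangular system gives $\Theta(g_*)=\tau$ and $\Phi(g_*)=\varphi^{\rm lin}/f(0)$.

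*Verifying (E).* Fix $w\in\mathcal W$ and one order of the folds. Put $\bar G=\mathbb E[wG]$, $\Pi=I-\bar G/M$ and $\Delta_j=x^{(j)}-x(g_w)$. By (A.2), $\bar G$ also satisfies $\langle x,\bar Gx\rangle_*\ge c|x|_*^2$. Since $\bar G$ is bounded, $|\Pi x|_*^2\le(1-c/M)|x|_*^2$. The recursion reads
$$\Delta_j=\Pi\Delta_{j-1}+M^{-1}(\xi_j+\zeta_j),\qquad\xi_j=\mathbb E_{(j)}[wS(O;x(g_w))],\qquad\zeta_j=(\bar G-\mathbb E_{(j)}[wG])\Delta_{j-1}.$$
Both $\xi_j$ and $\zeta_j$ have mean zero given the earlier folds. Let $\varepsilon^2=B/(NH^d)$, so that $\lambda\varepsilon^2\to0$. By (A.10) and $\int w^2\le H^{-d}$, for every fixed vector $y$,
$$\mathbb E(y^\top\xi_j)^2\le C\varepsilon^2|y|^2,\qquad\mathbb E(y^\top\zeta_j)^2\le C\varepsilon^2|y|^2\,\mathbb E|\Delta_{j-1}|^2.$$
Summing over coordinates gives
$$\mathbb E|\Delta_j|_*^2\le(1-c/M)\,\mathbb E|\Delta_{j-1}|_*^2+CM^{-2}\lambda\varepsilon^2\big(1+\mathbb E|\Delta_{j-1}|_*^2\big).$$
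With $\omega=1-c/(2M)$ we conclude that $\mathbb E|\Delta_j|^2\le C(\omega^j+\lambda\varepsilon^2)$. We also have $\|\Pi^j\|^2\le C\omega^j$. Since $B=M^3$, the quantity $B\omega^B$ is smaller than any power of $1/N$.

Now expand
$$\iota^\top\Delta_B=\iota^\top\Pi^B\Delta_0+M^{-1}\sum_{j=1}^B\iota^\top\Pi^{B-j}(\xi_j+\zeta_j).$$
The first term is $O(\varepsilon^2)$. The terms involving $\zeta_j$ are orthogonal, so their sum has second moment at most
$$CM^{-2}\varepsilon^2\sum_{j=1}^B\omega^{B-j}(\omega^{j-1}+\lambda\varepsilon^2)\le C\lambda\varepsilon^4.$$

Averaging over the cyclic orders preserves these bounds and replaces each $\xi_j$ by the mean of $wS(O;x(g_w))$ over all folds. Further, $M^{-1}\sum_{j=1}^B\Pi^{B-j}=\bar G^{-1}(I-\Pi^B)$, and the term with $\Pi^B$ again contributes $O(\varepsilon^2)$. Including the fewer than $B$ unused observations changes the resulting scalar mean by at most $CH^{-d/2}\sqrt B/N\le C\varepsilon^2$ in $L^2$. Hence (E) holds with
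$$R_*=C\sqrt\lambda\,\varepsilon^2=C\sqrt\lambda\,M^{3+\kappa d}/N=o(N^{-1/2}).$$

*Conclusion.* By (H) we have $\sigma_N\le C$, so Proposition 1 gives the risk bound. Under undersmoothing it shows that $\sqrt{Nh^d}(\hat\tau-\tau)$ equals $\sqrt{Nh^d}(\mathbb E_N-\mathbb E)[K_h\varphi^{\rm lin}]/f(0)+o_P(1)$. The sixth moments give $\mathbb E|K_h\varphi^{\rm lin}|^3\le Ch^{-2d}$, and Lyapunov's theorem applies. ∎

### A.4 Proof of Theorem 3

The density of each $Q_w$ with respect to $P_0$ lies in $[1/3,3]$. The bounds on overlap, conditional moments and stratum probabilities therefore carry over to $Q_w$ with other constants.

*Upper bound in (i).* In a sample of size $n$ from $Q=Q_w$, let $n_v$ count stratum $v$ and let $n_{va}$ count its members with $D=a$. Let $T_n=n^{-1}\sum_vn_v(\bar Y_{v1}-\bar Y_{v0})$, where empty cells have mean zero. Write $p_{va}=Q(D=a|V=v)$, and let $S_{va}$ be the sum of $Y_i-m_{a,Q}(v)$ over cell $(v,a)$. The remainder in Definition 1 is
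$$\frac1n\sum_{v,a}(2a-1)\Big[1\{n_{va}>0\}\Big(\frac{n_v}{n_{va}}-\frac1{p_{va}}\Big)S_{va}-1\{n_{va}=0\}\,n_v\,m_{a,Q}(v)\Big].$$

Given all $(V_i,D_i)$, the $S_{va}$ are independent and centred. The first part thus has second moment at most
$$\frac C{n^2}\sum_{v,a}\mathbb E\frac{(n_{va}-n_vp_{va})^2}{n_{va}+1}.$$
For $U\sim\mathrm{Bin}(m,p)$ and $U'\sim\mathrm{Bin}(m+1,p)$,
$$\mathbb E\frac{(U-mp)^2}{U+1}=\frac{\mathbb E[(U'-1-mp)^2\,1\{U'\ge1\}]}{(m+1)p}\le1+\frac1p.$$
So the first part has $L^2$ norm at most $C\sqrt\lambda/n$.

The second part is bounded, and it vanishes unless some cell is empty. This event has probability at most $2\lambda e^{-cn/\lambda}$. The hypothesis says that $\lambda=o(n_0^2/N)$, which also implies $n_0/\lambda\ge M^2$ eventually. Therefore $\sqrt NR_{\rm lin}\to0$.

*Upper bound in (iii).* Under $Q_w$, the law of $(Y,D)$ given $V$ depends only on $V_j$. On half of the sample, fit the propensity score and the outcome regression by least squares. Use all functions of one coordinate of $V$ (and of $D$, for the outcome) with values in $\{0,1/n,\dots,1\}$. Each class has at most $\lambda(n+1)^4$ members and contains a function within $1/n$ of the truth.

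Bernstein's inequality for the excess loss and a union bound show that each squared $L^2$ error is at most $C(\log\lambda+\log n+x)/n$ with probability at least $1-e^{-x}$. Clip the propensity fit to $[c_0/3,1-c_0/3]$ and average the AIPW score over the other half. The conditional variance is $O(1/n)$, and the conditional bias is at most a constant times the product of the two errors. This gives the bound on $R$. Theorem 1(i), with $h$ chosen as in the proof of Corollary 1, gives the upper bound for $\tau$.

*Lower bounds.* We use a standard mixture argument (compare Robins et al., 2009; Cai and Guo, 2017). Under $P^\circ$, let $Z,V,D,Y$ be independent and uniform, with $Z\in[-1,1]^d$ and $Y\in\{0,1\}$. Then $\tau=0$. Put $s(Y,D)=2D-1+D(2Y-1)$, which has mean zero and variance $3/2$.

For a function $\eta$ with values in $[0,1/4]$ and a mean-zero sign $\xi(V)$, define
$$\frac{dP^\xi}{dP^\circ}=1+\eta(Z)\xi(V)s(Y,D).$$
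The law of $X$ is unchanged, and
$$p=\frac{1+\eta\xi}2,\qquad m_0=\frac12,\qquad m_1=\frac{1+2\eta\xi}{2(1+\eta\xi)},\qquad\theta(P^\xi_z)=-\frac{\eta(z)^2}{2(1-\eta(z)^2)}.$$

Draw $\xi$ at random and let $\xi'$ be an independent copy. Put $\gamma=\frac32\mathbb E\eta(Z)^2$, and let $\langle\xi,\xi'\rangle$ be the mean of $\xi\xi'$ over $V$. The likelihood ratio $\Lambda$ of the mixture for $N$ observations satisfies
$$\mathbb E^\circ\Lambda^2=\mathbb E\big(1+\gamma\langle\xi,\xi'\rangle\big)^N\le\mathbb E\exp\big(N\gamma\langle\xi,\xi'\rangle\big).$$

- In the selection model, take $\xi=V_j$ with $j$ uniform, and put $\Gamma=\log\lambda$. The bound is at most $1+e^{N\gamma}/\lambda$.
- In the strata model, pair the strata and give the members of each pair opposite signs, chosen independently across pairs. Put $\Gamma=\min(\sqrt\lambda,N)$. Since $\cosh x\le e^{x^2/2}$, the bound is at most $\exp(N^2\gamma^2/\lambda)$. If $\lambda$ is odd, set $\xi=0$ on one stratum, which multiplies the GATE by $1-1/\lambda$.

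In both cases $N\gamma\le\Gamma$ implies $\mathbb E^\circ\Lambda^2\le e$. Suppose that an estimator has maximal risk $\mathcal R$. By the Cauchy–Schwarz inequality, its mean under the mixture is at most $\sqrt e\,\mathcal R$ in modulus. This mean is also within $\mathcal R$ of the value of $\tau$ shared by all $P^\xi$. Hence $\mathcal R\ge c\,\eta(0)^2$.

Let $\phi$ be an infinitely differentiable function with values in $[0,1]$ that is supported on $[-1,1]^d$ and equals one on $[-\frac12,\frac12]^d$. For a small constant $\epsilon$, take
$$\eta(z)=\epsilon b^r\phi(z/b),\qquad b=(\Gamma/N)^{1/(2r+d)}.$$
Then $N\gamma\le\Gamma$ and $|\eta(z)-\eta(0)|\le\epsilon2^r|z|_\infty^r$. Since $g(z,o)=2^{-d}(1+\eta(z)\xi s)/(1+\eta(0)\xi s)$, Assumption 3 holds with all $g_\alpha=0$. We obtain $\mathcal R\ge c(\Gamma/N)^{2r/(2r+d)}$. This is the lower bound in (i) and the second term in (iii).

For the first term in (iii), use the single alternative with density $1+\eta(Z)D(2Y-1)$ and $b=N^{-1/(2r+d)}$. It satisfies Assumption 3 in the same way, has $\tau=\eta(0)/2$ and gives $\mathbb E^\circ\Lambda^2\le e$. Thus $\mathcal R\ge cN^{-r/(2r+d)}$.

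For (ii), use the strata mixture with
$$\eta(z)=\epsilon b^{r/2}\phi(z/b),\qquad b=(\Gamma/N)^{1/(r+d)}.$$
Again $N\gamma\le\Gamma$. The GATE equals $\epsilon^2b^r\Psi(z/b)$ for a function $\Psi$ whose derivatives of each order are bounded uniformly in $b\le1$. For small $\epsilon$ it therefore lies in the prescribed Hölder ball. Hence $\mathcal R\ge cb^r=c(\Gamma/N)^{r/(r+d)}$. ∎
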